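# Fewer Steps than Firings: Evaluating Pivoted Binary Datalog with Stratified Negation in Time Sublinear in the Grounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up evaluation of Datalog is called optimal when it spends constant time on each firing of a rule. With $k$ constants and $v$ variables per rule, this gives $O(k^v)$ time. Tekle and Liu showed how to keep this guarantee for demand-driven evaluation with stratified negation. Their running example, a transitive closure that avoids the pairs of another transitive closure, has $\Theta(k^3)$ firings in the worst case. Fast matrix multiplication beats cubic time for ordinary transitive closure, but the negated hypothesis defeats the usual ways of applying it.

This paper shows that the example can nevertheless be evaluated in $O(k^{2.626})$ time. Consider stratified rules with at most $v\ge3$ variables each and predicates of arity at most two, and let $\omega$ be an exponent of matrix multiplication. (1) If every recursion is *pivoted*, that is, passes one argument along unchanged, all facts can be computed in deterministic time $O(k^{v-(3-\omega)/2}\log k)$. (2) If one pivot runs through all the rules and $q\le k$ non-floundering queries bind it, exactly the facts that demand-driven evaluation infers for each query can be computed in total time $O(k^{v-1}q^{(\omega-1)/2}\log k)$, in place of $O(k^{v-1}q)$. A randomized variant computes the Fitting model of pivoted rules with unrestricted negation. We give applications to data-flow analysis and shortest paths.

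## 1 Introduction

The cost of evaluating Datalog is commonly measured in *firings*, the combinations of facts that satisfy all hypotheses of a rule. Liu and Stoller [12] achieve constant time per firing. Demand transformation [20] restricts the firings to those relevant to a query, and Tekle and Liu [21] extended it to stratified negation. Their method is at worst linear in the size of the grounded rules. On their running example, it takes $O(k^3)$ time, where general methods for well-founded semantics give $O(k^6)$.

Is cubic time needed for that example? Its first two rules define ordinary transitive closure, which takes only the time of matrix multiplication [8]. Its other two rules differ from these by a negated hypothesis. That hypothesis gives every target node its own graph, so repeated squaring does not apply. After demand transformation there is a second difficulty: evaluation alternates unboundedly often between computing a fixed point and drawing negative conclusions. We know of no earlier $O(k^{3-\varepsilon})$ bound for the example, with or without demand.

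This paper gives such a bound for a class of rules that includes the example. The rules must have a *pivot*, an argument that recursion leaves unchanged. We run one evaluation for each value of the pivot. Each evaluation uses an index that finds new facts without enumerating the firings that lead to old ones. The index occasionally needs a vector–matrix product. Although the evaluations infer unrelated facts in unrelated orders, they need products with the same matrices, so one matrix multiplication serves them all.

Up to a logarithmic factor, the resulting time is the geometric mean of the worst-case number of firings and the time for one join by matrix multiplication. Recursion need not be linear. The index also places no condition on the order in which facts arrive, so it can reproduce demand-driven evaluation with negation exactly.

## 2 Pivoted Datalog with negation

A *rule* has the form $c\leftarrow h_1,\dots,h_n$. Its *conclusion* $c$ is an atom, and each *hypothesis* $h_i$ is an atom or a negated atom. Arguments of atoms are variables or constants. Predicates of conclusions are *intensional*. The others are *extensional*, and their facts form the input.

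The rules are fixed. The constants are $1,\dots,k$, with $k\ge2$, and variables range over all of them. **Throughout, $v\ge3$, every rule has at most $v$ variables, and every predicate has fewer than $v$ arguments.** All relations therefore fit in arrays of total size $O(k^{v-1})$.

A *component* consists of the rules for one strongly connected component of the predicate dependency graph. Rules are *stratified* if no component negates a predicate that it concludes. Their model is obtained by computing least fixed points of the components in dependency order.

***Example.*** We take the extended running example of [21].

```
p(x,y)  ← e(x,y).                          (R1)
p(x,z)  ← e(x,y), p(y,z).                  (R2)
p2(x,y) ← not p(x,y), e2(x,y).             (R3)
p2(x,z) ← not p(x,z), e2(x,y), p2(y,z).    (R4)
```

Here $v=3$. The fact `p2(a,c)` holds if there is a nonempty `e2`-walk from `a` to `c` on which no node before the last has a nonempty `e`-path to `c`. ■

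**Pivots.** In a set $R$ of rules, call a predicate *defined* if $R$ concludes it, and *fixed* otherwise. The same words apply to atoms. The demand predicates of Section 3 always count as defined. Facts of fixed predicates are known before $R$ is evaluated.

We call $R$ *pivoted* if one argument position can be designated in each defined predicate so that the following hold.

1. In each rule, all defined atoms, including negated ones and the conclusion, have the same variable in their designated positions. This variable is the *pivot* of the rule.
2. Each rule with exactly $v$ variables has a *link*: two distinct variables $x,y$, other than the pivot, such that every atom containing both is fixed and has no other variable.

For predicates of arity at most two, condition 2 follows from condition 1. An atom with two non-pivot variables has no room for the pivot, so any two such variables form a link.

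The *pivot value* of a defined fact is the constant in its designated position. All defined facts in a ground instance of a rule have the same pivot value. There are $O(k^{v-2})$ possible facts with each pivot value.

***Example.*** Rules (R1)–(R4) are pivoted on the second argument. In (R2) and (R4), the pivot is `z` and the link is `x,y`. ■

**Matrix multiplication.** We use a RAM with $O(\log k)$-bit words. Let $2\le\omega<3$ be any constant such that the integer product of two $k\times k$ zero-one matrices takes $O(k^\omega)$ time. One may take $\omega=2.3714$ [2]. By the recent preprint [15], one may take any $\omega>9/4$; its bound is stated over the complex numbers, and the exponent depends only on the characteristic. Numerical exponents in this paper use [15] unless stated otherwise.

For $1\le q\le k$, let $M(q,k)$ be a bound between $k^2$ and $qk^2$ such that the product of a $q\times k$ and a $k\times k$ zero-one matrix takes $O(M(q,k))$ time. Cutting the matrices into $q\times q$ blocks allows $M(q,k)=k^2q^{\omega-2}$. For $q\le k^{0.31}$, one may take $M(q,k)=O(k^{2+\varepsilon})$ for any $\varepsilon>0$ [11].

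## 3 Demand-driven evaluation and challenge of matrix multiplication

We recall the method of [21] and then explain why matrix multiplication does not apply to it directly.

**Extended demand transformation.** Each negated intensional hypothesis `not p(args)` becomes `n.p(args)`, where the new predicate is defined by `n.p(a) ← not p(a)` for a tuple `a` of distinct variables. We leave negated extensional hypotheses in place, since they are table lookups.

Next, *demand patterns* are propagated from the query. A pattern records which arguments are bound. In the query, these are the constants. In a hypothesis, they are the constants and the variables that occur in a bound argument of the conclusion or in an earlier hypothesis. As in [21], queries must be *non-floundering*: all arguments of negated hypotheses are bound.

The *demand atom* of `p(args)` under pattern `s` is `d_p_s` applied to the bound arguments. For each pattern of `p`, every rule for `p` is copied with the demand atom of its conclusion as a new first hypothesis. Each intensional hypothesis after that one yields a further rule, which concludes its demand atom from the hypotheses to its left. The demand atom of the query is added as the *seed* fact.

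In the result, intensional predicates are negated only in the *complement rules*

```
n.p(a) ← d_n.p_s(a), not p(a).
```

**Extended bottom-up evaluation.** Starting from the seed, two steps alternate until nothing changes.

1. Close the current facts under all rules except the complement rules.
2. Call an inferred fact `d_n.p_s(args)` *pending* if neither `p(args)` nor `n.p(args)` has been inferred. Choose a pending fact whose `p` is in the lowest stratum of the original rules, and infer `n.p(args)`.

The facts of the original predicates inferred in this way are exactly those inferred by top-down evaluation with variant tabling and without early completion [21, Theorem 1].

**Challenge of matrix multiplication.** For a fixed target `c`, rule (R4) searches the subgraph of `e2` induced by the nodes `x` with `not p(x,c)`. These node sets can be arbitrary. Indeed, if `e` goes from one half of the constants to the other, then `p` equals `e`. A path usable for one target may thus be useless for another. This prevents both repeated squaring and the contraction of strongly connected components. Using one matrix product per iteration is too slow, because there can be $k$ iterations even on dense inputs.

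***Example.*** For a query `p2(1,c)?`, the transformed rules include

```
d_p2_bb(y,z) ← d_p2_bb(x,z), n.p(x,z), e2(x,y).
```

Let `e` be empty, and let `e2(i,j)` hold for all $j\le i+1$. The rule fires $\Theta(k^2)$ times, and demand advances by only one node per execution of Step 2. Queries with $q$ different targets share no defined facts, so together they cause $\Theta(qk^2)$ firings. ■

## 4 Replacing firings with delayed counts

We first isolate the expensive joins. We then give an index for them and use it to evaluate the rules for one pivot value.

### 4.1 Splitting rules at links

Let $r$ be a rule with $v$ variables: the pivot $z$, a link $x,y$, and a tuple $u$ of $v-3$ others. The conclusion does not contain both $x$ and $y$. Name them so that it does not contain $y$.

> 1. Divide the hypotheses into three groups: $A$, those without $y$; $B$, those with $y$ but without $x$; and $\Gamma$, those with both.
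> 2. Replace $r$ with the following rules, where $\mathit{in}_r$ and $\mathit{out}_r$ are new predicates:
>
> $$\mathit{in}_r(y,u,z)\leftarrow B.$$
> $$\mathit{out}_r(x,u,z)\leftarrow \Gamma,\ \mathit{in}_r(y,u,z).$$
> $$\text{conclusion of } r\leftarrow A,\ \mathit{out}_r(x,u,z).$$

The first and third rules have $v-1$ variables. We call the second the *link rule*. Let $E_r$ be the $k\times k$ zero-one matrix with $E_r[x,y]=1$ exactly when $\Gamma$ holds. By the definition of a link, $E_r$ is known in advance and depends on neither $u$ nor $z$.

***Example.*** Rule (R4) splits as follows, and its matrix is that of `e2`.

```
in(y,z)  ← p2(y,z).
out(x,z) ← e2(x,y), in(y,z).
p2(x,z)  ← not p(x,z), out(x,z).
```
■

### 4.2 An index with delayed counts

Let $E$ be a $k\times k$ zero-one matrix, and write $N(y)=\{x:E[x,y]=1\}$. An *index over $E$* maintains a set $U$, initially $\{1,\dots,k\}$, under three operations:

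- $\mathrm{count}(y)$ returns $|N(y)\cap U|$;
- $\mathrm{select}(y,j)$ returns the $j$th smallest element of $N(y)\cap U$;
- $\mathrm{delete}(x)$ removes an element $x$ from $U$.

The index may issue a *request*, in which it presents a zero-one row vector $w$ and receives the integer vector $wE$. The cost of requests, including the $O(k)$ time to write and store the vectors, is accounted for in Section 5.

**Lemma 1.** *For every integer $1\le b\le k$, there is a deterministic index that, apart from requests, takes $O(k)$ time to create and $O(b\log k)$ time per operation. It issues $O((k/b)\log k)$ requests in its lifetime, whatever the sequence of operations.*

*Proof.* Cut $\{1,\dots,k\}$ into $\lceil k/b\rceil$ intervals of length at most $b$, and make them the leaves of a balanced binary tree. Identify each node with the union $I$ of the leaves below it. Store $U$ as a bit array.

Node $I$ holds a list $D_I\subseteq I\setminus U$ of fewer than $b$ deleted elements, and a vector $C_I$, with the invariant
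$$C_I[y]=\bigl|N(y)\cap\bigl((U\cap I)\cup D_I\bigr)\bigr|\qquad\text{for all } y.$$
To *refresh* $I$, empty $D_I$ and obtain $C_I$ by a request with the indicator vector of $U\cap I$. This establishes the invariant. Every node is refreshed at creation.

By the invariant,
$$|N(y)\cap U\cap I|=C_I[y]-\sum_{x\in D_I}E[x,y],$$
which can be evaluated in $O(b)$ time. For count, evaluate it at the root. For select, descend from the root, evaluating it at each left child to choose a direction and adjust $j$, and then scan the leaf reached.

For $\mathrm{delete}(x)$, remove $x$ from $U$ and append it to $D_I$ for each of the $O(\log k)$ nodes containing it. The sets $(U\cap I)\cup D_I$ do not change. Then refresh each node whose list has reached length $b$.

Creation issues $O(k/b)$ requests. Every later request empties a list of $b$ elements. Each element is deleted at most once, so only $O(k\log k)$ list entries are ever made. □

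Each node is refreshed on its own schedule. Refreshing the whole tree after every $b$ deletions would take $\Theta((k/b)^2)$ requests.

### 4.3 Evaluation for one pivot value

Let $R$ be pivoted, and let $R^+$ consist of its rules that negate no defined predicate. Let $S$ be a set of defined facts with pivot value $c$. Consider the ground instances of $R^+$ with pivot value $c$ whose hypotheses hold in $S$ and the fixed facts. Write $\Phi_c(S)$ for the set of their conclusions.

**Lemma 2.** *There is a deterministic procedure that is supplied with the facts of $S$ one at a time. It reports $\Phi_c(\emptyset)$ at the start, and the new members of $\Phi_c(S)$ after each supplied fact. The supplied facts may depend arbitrarily on earlier reports. In total, it uses $O(k^{v-3})$ indexes over the matrices $E_r$, performs $O(k^{v-2})$ index operations, and takes $O(k^{v-2})$ other steps.*

*Proof.* Split each rule of $R^+$ that has $v$ variables. Substitute $c$ for the pivots, and form all ground instances of the rules other than link rules. These rules have at most $v-2$ remaining variables, so there are $O(k^{v-2})$ instances. Discard the instances that have a false fixed hypothesis.

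As in [6], give each remaining instance a counter of its distinct unmarked hypotheses, ignoring fixed ones. Give each fact a list of the instances that use it as a hypothesis. *Marking* a fact decrements the counters on its list. For each link rule $r$ and each value of $u$, create an index over $E_r$.

A fact of $S$ is marked when it is supplied. When a counter is zero, initially or later, the conclusion of its instance is handled as follows, unless that conclusion has been handled before.

> 1. If it is a fact of a predicate of $R$, report it.
> 2. If it is $\mathit{in}_r(y,u,c)$, use the index for $r$ and $u$. While $\mathrm{count}(y)>0$, let $x=\mathrm{select}(y,1)$, perform $\mathrm{delete}(x)$, and mark $\mathit{out}_r(x,u,c)$.

All such work is finished before the next fact is supplied. At that point, $\mathit{in}_r(y,u,c)$ has been handled exactly when its hypotheses $B$ hold. The elements deleted from the index for $r$ and $u$ form the union of $N(y)$ over these $y$. So $\mathit{out}_r(x,u,c)$ is marked exactly when some $y$ satisfies both $\Gamma$ and $B$. An instance of the third split rule therefore has counter zero exactly when some value of $y$ satisfies all hypotheses of $r$. The counters of unsplit rules test their hypotheses directly. Hence the reported set is $\Phi_c(S)$.

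Each index handles each $y$ at most once and deletes each $x$ at most once, so it receives $O(k)$ operations. The remaining work is linear in the number of facts and instances. □

## 5 Complexity guarantees

Define
$$T(q,k)=k\sqrt{q\,M(q,k)}\,\log k.$$
Apart from the logarithm, this is the geometric mean of $qk^2$ and $M(q,k)$. The bounds in Section 2 give
$$T(q,k)=O\bigl(k^2q^{(\omega-1)/2}\log k\bigr),\qquad T(k,k)=O\bigl(k^{(3+\omega)/2}\log k\bigr),$$
and $T(q,k)=O(k^{2+\varepsilon}\sqrt q)$ for $q\le k^{0.31}$.

**Lemma 3.** *Consider $q\le k$ independent computations, and let $s,h\ge1$. Suppose each uses $O(s)$ indexes, performs $O(hsk)$ index operations, and takes $O(hsk\log k)$ other steps. Suppose all indexes are over a common constant-size set of matrices. Then all the computations can be completed in $O(hs\,T(q,k))$ time. If the bounds on operations and steps hold in expectation, so does the time bound.*

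*Proof.* Write $M=M(q,k)$, and use Lemma 1 with $b=\lceil\sqrt{M/q}\,\rceil$. Since $q\le M\le qk^2$, we have $b\le k$ and $b\le2\sqrt{M/q}$. Proceed in rounds.

> 1. Run each unfinished computation until it ends or issues a request, and suspend it there.
> 2. For each matrix $E$, stack the at most $q$ vectors presented for $E$, multiply by $E$, and return each row of the product to its computation.

A round serves one request of every computation that has not ended. By Lemma 1, there are $O(s(k/b)\log k)$ rounds in the worst case. Serving the requests of a round takes $O(M+qk)=O(M)$ time. The total time is
$$O\Bigl(s\,\frac kb\,M\log k+q\,hsk\,b\log k\Bigr)=O\bigl(hsk\sqrt{qM}\log k\bigr).$$
The second term is linear in the numbers of operations and steps, which gives the claim about expectation. □

### 5.1 Bottom-up evaluation

The *stage* of a fact is the first iteration of naive bottom-up evaluation that infers it. Equivalently, it is the least height of a proof of the fact from the fixed facts.

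**Theorem 1 (Pivoted least fixed points).** *Let $R$ be pivoted and negate only fixed predicates. Given $q$ distinct constants, all facts of the least fixed point with these pivot values, and their stages, can be computed in deterministic time $O(k^{v-3}\,T(q,k))$.*

*Proof.* A ground instance involves only one pivot value. So the facts with pivot value $c$ and stage at most $t$ form the set $S_t$, where $S_0=\emptyset$ and $S_{t+1}=\Phi_c(S_t)$.

For each given $c$, run the procedure of Lemma 2. It first reports $S_1$. When it is supplied with $S_t\setminus S_{t-1}$, it reports $S_{t+1}\setminus S_t$. Stop when this set is empty.

Apply Lemma 3 with $s=k^{v-3}$ and $h=1$. Reading the fixed facts and building the matrices takes $O(k^{v-1})$ time, which is within the bound. □

**Corollary 1 (Stratified rules in time sublinear in the grounding).** *Let $P$ be stratified. Suppose each component (a) is pivoted, or (b) has fewer than $v$ variables in every rule, or (c) is non-recursive and uses only predicates of arity at most two. Then the model of $P$ can be computed in deterministic time*
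$$O\bigl(k^{v-(3-\omega)/2}\log k\bigr),$$
*and hence in $O(k^{v-0.374})$ time.*

*Proof.* Evaluate the components in dependency order. In case (a), use Theorem 1 with $q=k$. In case (b), ground the rules and use counters, in $O(k^{v-1})$ time.

In case (c), only rules with $v$ variables need attention. Choose three variables $x,y,z$ such that the variables of the conclusion are among $x,z$. For each assignment to the other variables, the hypotheses containing $y$ form one matrix on $(x,y)$ and one on $(y,z)$. Multiply them, and test the remaining hypotheses for each pair $(x,z)$. This takes $O(k^{v-3+\omega})$ time in total, which is within the bound. □

### 5.2 Demand-driven evaluation

We now require the whole rule set to be pivoted, so that its defined predicates are all the intensional ones.

**Lemma 4.** *Let $P$ be stratified and pivoted, and let a non-floundering query have the constant $c$ in its designated position. Then the rules produced by extended demand transformation are pivoted. Every fact inferred from them by extended bottom-up evaluation has pivot value $c$.*

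*Proof.* Give `n.p` the designated position of `p`. The replacement of negated hypotheses preserves both conditions of the definition. The added rules `n.p(a) ← not p(a)` satisfy condition 1 and have fewer than $v$ variables.

Every demand pattern binds the designated position. This holds for the query. If it holds for the conclusion of a rule, then the pivot is bound throughout that rule, so it holds for each intensional hypothesis. Thus each demand predicate retains the designated argument, and we designate that argument in it. Condition 1 follows for all generated rules.

A generated rule uses only variables of the rule it comes from. If it has $v$ variables, it therefore has both variables $x,y$ of that rule's link. Its only new atoms are demand atoms. The variables of a demand atom are among those of a defined atom of the source rule, so they do not include both $x$ and $y$. Hence $x,y$ is still a link.

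Finally, the seed has pivot value $c$, and every generated rule has a demand hypothesis that shares its pivot with the conclusion. The last claim follows by induction on the inferences. □

**Theorem 2 (Demand-driven evaluation of many queries).** *Let $P$ be stratified and pivoted. Let $q\le k$ non-floundering queries be given, each with a constant in its designated position. In total deterministic time*
$$O\bigl(k^{v-3}\,T(q,k)\bigr)=O\bigl(k^{v-1}q^{(\omega-1)/2}\log k\bigr),$$
*one can compute for every query exactly the facts of the original, demand, and complement predicates that extended bottom-up evaluation infers for it.*

*Proof.* Use one computation per query. By Lemma 4, the procedure of Lemma 2 applies to the transformed rules, with $R^+$ consisting of all but the complement rules. Supply the seed first.

To perform Step 1, keep supplying reported facts that have not yet been supplied, until there are none. The supplied set is then the closure of its previous value under $R^+$.

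For Step 2, keep one queue per stratum. When a fact `d_n.p_s(args)` is supplied, put it in the queue for the stratum of `p`. Remove entries, always from the lowest nonempty queue, until a pending one is found. Supply the corresponding fact `n.p(args)` and return to Step 1. Stop if none is found. An entry that is not pending can never become pending again, because facts are never withdrawn. So the entry chosen is a pending fact of the lowest stratum.

The computation thus carries out a run of extended bottom-up evaluation. The queues add $O(k^{v-2})$ steps. There are constantly many predicates and patterns for a query, and hence constantly many transformed rule sets and matrices. Apply Lemma 3 with $s=k^{v-3}$ and $h=1$. □

By [21, Theorem 1], the facts of the original predicates obtained for each query are also exactly those of tabled top-down evaluation.

### 5.3 Non-stratified negation

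The index can also detect that all ways of inferring a fact have failed. The *Fitting model* [9] is the least partial assignment of truth values to defined facts that is closed under two conditions.

- A fact is true if some ground instance concluding it has only true hypotheses.
- A fact is false if every ground instance concluding it has a false hypothesis.

Negation exchanges true and false, and fixed atoms have their given values. This model is a case of founded semantics, for which [13] gives time linear in the size of the grounded rules.

**Theorem 3 (Fitting model of pivoted rules).** *The Fitting model of a pivoted set of rules with unrestricted negation can be computed, always correctly, in expected time $O(k^{v-(3-\omega)/2}\log^2k)$.*

*Proof.* Split the rules with $v$ variables. Given values for the original facts, the two conditions determine values for the $\mathit{in}$ facts and then for the $\mathit{out}$ facts. With these values, an instance of the third split rule has only true hypotheses exactly when the original instance does for some $y$. It has a false hypothesis exactly when the original instance does for every $y$. So splitting preserves the model on the original predicates.

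Use one computation for each pivot value $c$. Propagate truth as in Lemma 2, supplying every reported fact, and treating `not f` as a fact that is supplied when `f` becomes false.

To propagate falsity, discard a ground instance of a non-link rule when one of its hypotheses first becomes false. Each defined fact other than an $\mathit{out}$ fact keeps the number of remaining instances that conclude it. It becomes false when that number is zero.

For the $\mathit{out}$ facts, create for each $r$ and $u$ a second index, over the transpose of $E_r$. Delete $y$ from it when $\mathit{in}_r(y,u,c)$ becomes false. The *candidates* of $x$ are the undeleted $y$ with $E_r[x,y]=1$. Then $\mathit{out}_r(x,u,c)$ must become false exactly when $x$ has no candidate.

Initially, each $x$ with no candidate makes its $\mathit{out}$ fact false. Every other $x$ *watches* a uniformly random candidate, drawn using count and select. When $y$ is deleted, each $x$ watching $y$ draws again if it still has a candidate. The other watchers of $y$ have their $\mathit{out}$ facts made false, in increasing order of $x$. An element that loses its last candidate must have been watching it, so none is missed. The computation therefore applies both conditions exhaustively and yields the Fitting model.

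The facts made false by a deletion, and their order, do not depend on the random draws. So the sequence of deletions is determined by the input. By induction along this sequence, each $x$ that has candidates watches a uniformly distributed one. When one of its $j$ candidates is deleted, it is therefore visited with probability $1/j$. Its expected number of visits is at most $1+\sum_{j\le k}1/j=O(\log k)$.

Each index thus receives $O(k\log k)$ operations in expectation, and sorting costs $O(k\log k)$ steps per index. Apply Lemma 3 with $q=k$, $s=k^{v-3}$, and $h=\log_2 k$. □

## 6 Applications

### 6.1 The extended running example

Corollary 1 and Theorem 2 give the following bounds for (R1)–(R4).

| Task | Worst-case firings | Time by this method |
|---|---|---|
| All facts of `p2` | $\Theta(k^3)$ | $O(k^{2.626})$ |
| $q\le k$ queries `p2(a,c)?` | $\Theta(k^2q)$ | $O(k^2q^{0.626}\log k)$ |
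| $q\le k^{0.31}$ such queries | $\Theta(k^2q)$ | $O(k^{2+\varepsilon}\sqrt q)$ |

With [2] in place of [15], the exponents $2.626$ and $0.626$ become $2.686$ and $0.686$. Strassen's algorithm already gives truly subcubic time.

The gain is on dense inputs. On sparse inputs the number of firings can be smaller, and interleaving the two methods gives the better of the two times up to a constant factor. The gain also costs space: when all facts of `p2` are computed, the indexes hold $O(k^3/b)=O(k^{(7-\omega)/2})$ words. The results are asymptotic, and we report no experiments.

### 6.2 Bit-vector data-flow analysis

Liveness of a variable `z` at a program point `x` is defined by rules of the same shape as (R4):

```
live(x,z) ← use(x,z).
live(x,z) ← not def(x,z), edge(x,y), live(y,z).
```

The other gen/kill analyses reduce to this form by reversing edges or complementing the property. For $q$ variables and $m$ edges, the standard bound is $O(mq)$ [16], which is cubic when the graph is dense and $q=k$. Theorem 1 gives $O(T(q,k))$ for any flow graph with $k\ge q$ nodes, reducible or not.

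### 6.3 Shortest paths with separate node weights

**Corollary 2 (Many searches in one graph).** *Let $G$ be a directed graph with $k$ nodes. Suppose each of $q\le k$ searches has its own source, its own set of permitted nodes containing that source, and its own nonnegative node weights. If weights can be added and compared in constant time, shortest-path trees for all the searches can be computed in deterministic time $O(T(q,k))$.*

*Proof.* Let $E[x,y]=1$ when $G$ has an edge from $y$ to $x$. Each search runs Dijkstra's algorithm with one index over $E$. It first deletes its source and all forbidden nodes from the index. On extracting a node $y$ from the heap, it selects and deletes every remaining $x\in N(y)$. Each such $x$ enters the heap with parent $y$, and its key is the key of $y$ plus the weight of $x$.

Keys are extracted in nondecreasing order, and all edges into $x$ have the same cost. So no later edge can improve the key of $x$, and ignoring those edges is correct. A search performs $O(k)$ index operations and $O(k\log k)$ other steps. Apply Lemma 3 with $s=h=1$. □

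## 7 Related work and conclusion

Counting firings as a precise measure of time is developed in [12], and is applied to demand-driven evaluation in [20, 21]. The optimality established there concerns the cost of each firing. Our results show that, for pivoted rules, the same facts can be obtained in polynomially less time than the worst-case number of firings.

Pivots come from Wolfson and Silberschatz [23], who use them to distribute evaluation without communication. We use the same independence to reduce sequential time.

Matrix multiplication has long been used for transitive closure [8] and for chain rules defining regular path queries [24]. Sato [19] evaluates classes of linear rules through matrix equations. Kogan and Parter [10], and Saha, Xu, and Ye [17], recently obtained multi-source reachability in essentially the time of one rectangular product. Both contract the strongly connected components of a single graph, which is not possible for (R4). Word-level parallelism, as in [4], saves logarithmic factors. The NFA Acceptance hypothesis [3], which concerned another cubic reachability problem, was recently refuted [25]. That problem is a single search in a layered graph, and its natural rules are not pivoted.

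The closest algorithmic result that we know is by Abboud, Fischer, Jin, Vassilevska Williams, and Xi [1]. They solve node-weighted all-pairs shortest paths in $\tilde O(k^{(3+\omega)/2})$ time, and somewhat faster using rectangular products. Their algorithm joins paths at selected intermediate nodes, which relies on all sources sharing the graph and the weights. Corollary 2 reaches the exponent $(3+\omega)/2$ when each source has its own induced subgraph and nonnegative weights. Duan, Jin, and Wu [7] reach this exponent for non-decreasing paths by combining a Dijkstra-like search with matrix products. Theorems 1–3 also cover non-linear recursion, where proofs of facts are not paths.

Several ingredients of our method are known. Buffering updates between recomputations by matrix multiplication is used in dynamic graph algorithms by Demetrescu and Italiano [5] and Sankowski [18]. Running many searches together to share work appears in [22]. The counters are those of Dowling and Gallier [6], and watching one candidate follows watched literals [14], with the standard analysis of a random choice. Our contribution is the combination: an index that needs few products under any order of inference, and the sharing of those products across pivot values, including after demand transformation.

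We have shown that pivoted rules with stratified negation can be evaluated in time polynomially below the size of their grounding, and that the gain carries over to batches of demand-driven queries. We do not claim that the exponent is optimal. The running example contains Boolean matrix multiplication, and whether it can be evaluated in $\tilde O(k^\omega)$ time remains open. Further questions are whether similar bounds hold for well-founded semantics and for non-linear rules without a pivot.
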